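# When Bit-valued Communications Let Multi-agent Welfare Optimization Settle with Probability One

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of $N$ agents with finite action sets and a common clock is considered. Each agent measures its own payoff without noise and broadcasts one bit per step over a directed, action-dependent graph. Menon and Baras studied convergence in probability to the welfare minimizers in this model. Under a connectivity condition weaker than theirs, this paper determines when the joint action can be made to stop at an exact minimizer with probability one. This is possible for all payoffs on a given network if and only if every optimal set passes a linear-algebraic test, called auditability. A single anonymous algorithm, told only $N$, succeeds whenever the test is passed and converges in probability otherwise. Its settling time has an exponential tail, on a time scale polynomial in the number of joint actions and the required payoff precision. It does not need $N$ if, at every joint action, some agent can be reached from all others in the communication graph. For fixed graphs with weakly connected interactions, such an agent is also necessary. The agents store tables indexed by joint actions.

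## 1 Introduction

Payoff-based learning lets a team optimize a system for which no model is available. A standard example is a wind farm, where each turbine measures only its own output. Marden, Young and Pao [2] gave a rule whose stochastically stable states optimize welfare in interdependent games, and Menon and Baras [3] analyzed its annealed version. In [1], Menon and Baras added a one-bit broadcast. Their main theorem asserts that $\mathbb P[a_t\in\mathcal A^*]\to1$, where $\mathcal A^*$ is the set of welfare minimizers. It assumes slow annealing and strong connectivity of the union of the interaction and communication graphs at every joint action.

This guarantee has three limitations:

- The agents never stop moving. Each changes its action at time $t$ with conditional probability at least $\min\{\epsilon_t^c,1/2\}$, and the annealing condition is $\sum_t\epsilon_t^c=\infty$.
- The rate of convergence is left open.
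- The parameter $c$ must exceed the unknown optimal welfare. Section 5 shows that the parameter $\beta_2$, which is free in [1], must also be restricted.

Kiremitci, Donmez and Sayin [4] later obtained logarithmic regret with single-bit messages. They assume all-to-all broadcast, a unique optimum, and parameters tuned to the welfare gap and the horizon. Their method has been extended to equilibrium selection in stochastic games [5] and, with tables as messages, over random networks [6]. The schemes of [4] and [6] commit after a fixed exploration period and may commit to a wrong action. For pure Nash equilibria, Babichenko [7] showed that no completely uncoupled rule converges almost surely in almost all games that have one.

This paper works in the model of [1], under a cut condition implied both by the connectivity hypothesis of [1] and by interdependence. Its contributions are:

1. an algorithm that stops at an exact minimizer with probability one, with an exponential tail bound, provided either that $N$ is known and the optimal set is auditable, or that every communication graph has a globally reachable agent;
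2. a converse showing that no algorithm, even one tailored to the network, can stop correctly for all payoffs unless every optimal set is auditable;
3. explicit graph forms of this criterion, and a proof that the hypotheses of [1] alone do not allow anonymous agents to stop.

A variant of the algorithm gives the conclusion of [1] with no knowledge of $N$ or of the payoffs. With all-to-all broadcast, as in [4], the expected welfare regret is bounded uniformly in the horizon, without uniqueness or tuning. The price is memory: agents store tables indexed by joint actions, whereas those of [1] store an action, a payoff and a bit. The feasibility and equilibrium constraints of [4]–[6] are not treated.

Several ingredients are borrowed. Contagious discontent comes from [1], [2]. The use of the channel follows the beeping model [9]; see [8] for recent work on one-bit anonymous computation. Deliberate signalling through payoffs appears in [10], and local checking followed by a reset in [11]. The converse combines the cut-and-paste method of multiparty communication complexity [12] with a Steinhaus-type argument [13]. Proposition 4 adapts the symmetry arguments of [7], [14].

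Section 2 gives the model, the algorithm and the results. Section 3 develops two tools, Section 4 proves the results, and Section 5 gives examples.

### Notation

For a set $J$ of agents, $a_{-J}$ lists the actions of the agents outside $J$. The *$j$-line* through $a$ is the set of joint actions that agree with $a$ outside coordinate $j$. We write $[y]_k=2^{-k}\lfloor2^ky\rfloor$. The all-zero and all-one joint actions are $\mathbf 0$ and $\mathbf 1$. Logarithms are to base 2.

## 2 Problem Statement and Proposed Algorithm

### 2.1 Formulation

#### 2.1.1 Agent Model

There are $N\ge2$ agents. Agent $i$ has a finite action set $\mathcal A_i$ with $|\mathcal A_i|\ge2$, and $\mathcal A=\prod_i\mathcal A_i$. Moves may be restricted, as in [1].

**Assumption 1.** Agent $i$ can number its actions $0,\dots,|\mathcal A_i|-1$ so that from action $b$ it may stay at $b$ or advance to $b+1$ modulo $|\mathcal A_i|$.

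The payoffs are unknown functions $u_i:\mathcal A\to(0,\infty)$. For any tuple $v$ of $N$ real functions on $\mathcal A$, put $W_v=\sum_iv_i$. The welfare is $W_u$, its minimum is $W^*$, and its set of minimizers is $\mathcal A^*=\mathcal A^*(u)$. Let $U$ be the largest payoff value. Let $\Delta=\min_{a\notin\mathcal A^*}W_u(a)-W^*$, with $\Delta=\infty$ if $\mathcal A^*=\mathcal A$.

The *settling time* is
$$T=\inf\{t:\ a_t\in\mathcal A^*\text{ and }a_s=a_t\text{ for all }s\ge t\}.$$
A run *settles* if $T<\infty$.

#### 2.1.2 Interaction Model

For $j\ne i$, the *interaction graph* $\mathcal G_I(a)$ contains the edge $(j,i)$ when $u_i$ is nonconstant on the $j$-line through $a$. The *communication graph* $\mathcal G_c(a)$ is an arbitrary directed graph on the agents.

At time $t$, agent $i$ acts, measures $u_i(a_t)$ and broadcasts a bit. It then receives the product of the bits of its in-neighbors in $\mathcal G_c(a_t)$, an empty product being 1. Agents know $t$ and have private randomness.

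**Assumption 2.** For every $a$ and every nonempty proper set $J$ of agents, there is a joint action $x$ with $x_{-J}=a_{-J}$ such that $\mathcal G_c(x)\cup\mathcal G_I(x)$ has an edge from $J$ to its complement.

The hypothesis of [1] implies this with $x=a$. Interdependence [2] says that $J$ can change the payoff of some outside agent. It implies Assumption 2 by changing the actions in $J$ one at a time.

A *network* consists of the action sets, the allowed moves and the maps $\mathcal G_c(\cdot)$, $\mathcal G_I(\cdot)$. Let $\mathcal U$, assumed nonempty, be the set of positive payoff tuples with interaction graphs $\mathcal G_I(\cdot)$. Let $V$ be the vector space of real tuples $v$ such that $v_i$ is constant on the $j$-line through $a$ whenever $j\ne i$ and $(j,i)\notin\mathcal G_I(a)$. Then $\mathcal U$ is open in $V$.

Let $R_r(a)$ consist of $r$ and all agents with a directed path to $r$ in $\mathcal G_c(a)$. Agent $r$ is a *collector* of $\mathcal G_c(a)$ if $R_r(a)$ contains every agent. For nonempty $S\subseteq\mathcal A$, let
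$$L_S=\{v\in V:\ W_v\text{ is constant on }S\}.$$

**Definition 2.1.** The set $S$ is *auditable at $a$* if $L_S$ contains every $v\in V$ with the following property:
$$\text{for each agent }r\text{ there is }v^r\in L_S\text{ with }v^r_i=v_i\text{ for all }i\in R_r(a).\tag{1}$$
It is *auditable* if it is auditable at some $a\in S$.

Thus a false claim that the elements of $S$ are tied must be refutable by some agent, from the payoff tables that can reach it while everyone stays at $a$. The condition can be decided by a rank computation. A singleton is always auditable, since then $L_S=V$. Every $S$ is auditable at $a$ if $\mathcal G_c(a)$ has a collector.

### 2.2 The Decentralized Algorithm

All agents are given the same integer $\nu$ with $1\le\nu\le N$. The choice $\nu=1$ requires no knowledge. Agent $i$ keeps a *count* $n_i$, initially $\nu$. It is *content* if it holds a *plan*, defined below, and *discontent* otherwise. Becoming discontent means discarding the plan. At $t=0$ all agents are discontent and play arbitrary actions.

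The times $t\ge1$ are divided into epochs $m=1,2,\dots$. The *size* $k$ of epoch $m$ is the largest power of two such that $k^7$ divides $m$. The length of every routine depends only on $k$, so the agents stay in step. By default an agent repeats its action and broadcasts 1. An agent with $|\mathcal A_i|>k$ does not move during the epoch.

There are four routines.

- **Shuffle** ($k$ steps). The agent advances along its cycle a uniformly random number of times in $\{0,\dots,|\mathcal A_i|-1\}$, then waits.
- **Flood** ($k$ blocks of $k$ steps). Each agent is declared *mobile* or *still*, and starts with its flag up or down. A mobile agent whose flag is up at the start of a block shuffles during that block. The others keep their actions throughout the block. At every step, agents with their flag up broadcast 0. An agent then raises its flag if it received 0 or if its payoff differs from that of the preceding step. Flags stay up until the flood ends.
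- **Roll call** ($k$ floods). Participants have *tags* in $\{1,\dots,k\}$. In flood $g$, exactly the participants with tag $g$ start with their flag up. An agent *hears* $g$ if it ends that flood with its flag up.
- **Exchange** ($2k^4$ floods). Each sender has a tag and a word of $k^3$ bits. There is one flood for each triple (tag, position, bit value), started by the senders that match the triple. An agent *receives a word under $g$* if, for each position, it ends exactly one of the two floods for $g$ with its flag up.

All agents relay in every flood. Words use a fixed self-delimiting code with padding. An agent whose tag exceeds $k$, or whose data do not fit, sends no word.

In an epoch of size $k$, agent $i$ proceeds as follows.

**Start**

**Step 1 (Call).** If its plan is *provisional*, with level $\ell_i$, it *calls* with probability $1/\ell_i$. The callers start a flood in which all agents are mobile. Agents that end with their flag up are mobile in Steps 2 and 3; the others are still.

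**Step 2 (Count).** All agents draw fresh uniform tags and hold a roll call. If $i$ hears more than $n_i$ tags, it sets $n_i$ to that number and becomes discontent.

**Step 3 (Audit).** In an exchange, each content agent sends its stored payoff table, rounded by $[\cdot]_k$, under the tag stored in its plan. A content agent considers the tables $w_j$ it receives under tags $j$ of its plan. It tests whether some $v$ in the space $L_S$ of its plan satisfies
$$w_j(b)\le v_j(b)\le w_j(b)+2^{-k}\quad\text{for all these }j\text{ and all }b.\tag{2}$$
If there is none, or a word is malformed, it becomes discontent. If the test passes and tables arrived under all tags of the plan, it sets $\ell_i\leftarrow\max\{\ell_i,k\}$.

**Step 4 (Alarm).** The discontent agents start a flood in which all agents are mobile. Every agent that ends with its flag up becomes discontent. In Steps 5–7, content agents are still and only relay.

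**Step 5 (Recount).** The discontent agents draw fresh uniform tags, to be used in Steps 5–7, and hold a roll call in which they are mobile. Each replaces $n_i$ by the number of tags heard, if that is larger.

**Step 6 (Survey).** The following is repeated $k$ times. The discontent agents shuffle, and the resulting joint action is called a *sample*. They then hold a roll call in which all agents are still. Each records its action, its payoff and the tags heard.

**Step 7 (Report).** The discontent agents, now mobile, exchange reports. The report of $i$ contains $n_i$, $|\mathcal A_i|$ and, for each sample:

- its action and its payoff rounded by $[\cdot]_k$;
- the index of the first sample at which it had exactly the same payoff;
- the tags it heard.

A discontent agent $i$ adopts a plan if three conditions hold. It receives words under exactly $n_i$ tags, including its own report under its own tag. All these words are well-formed reports with count $n_i$. The reported samples cover the product of the reported action sets.

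**Step 8 (Return, $k$ steps).** A content agent advances to its component of its plan's target and waits.

**Stop**

The plan is computed by treating the reports as a description of a system whose agents are their tags, in increasing order. Other tags are ignored, and each joint action is represented by its first sample. The payoff equalities determine $\mathcal G_I(\cdot)$ and hence $V$. The tags heard determine the sets $R_r(\cdot)$. With $\widehat W$ the sum of the rounded payoffs, set
$$S=\{b:\ \widehat W(b)\le\min\widehat W+n_i2^{-k}\}.\tag{3}$$

If $S$ is auditable in this system, the plan is *firm*, and its *target* is the lexicographically first $a\in S$ at which $S$ is auditable. Otherwise the plan is *provisional*, and its target is the first element of $S$. With the plan, the agent stores its tag, its own exact payoff table and a level $\ell_i=1$.

In the *cautious variant*, every plan is marked provisional.

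### 2.3 Convergence Guarantees

Put $B=|\mathcal A|+\log(2+U)+\log(2+1/\Delta)$. The agents do not know $B$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *Suppose that $\nu=N$ and $\mathcal A^*$ is auditable, or that $\nu\le N$ and every $\mathcal G_c(a)$ has a collector. Then the algorithm settles with probability one. Moreover, for an absolute constant $C$,*
$$\mathbb P[T>t]\le2\exp\!\big(-t/(CB^{16})\big)\quad\text{for all }t\ge0.$$
2. *The algorithm with $\nu=N$, and the cautious variant with any $\nu\le N$, satisfy $\mathbb P[a_t\in\mathcal A^*]\to1$ whether or not $\mathcal A^*$ is auditable.*

The converse covers a much larger class. A *general algorithm* may depend on the network and on the agents' identities. It may use unlimited memory, a shared random seed $\omega$, and sender-labelled messages from a countable alphabet along the edges of $\mathcal G_c(a_t)$. Each action and message is a jointly measurable function of $\omega$ and the agent's observations so far.

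**Theorem 2.** *Fix a network satisfying Assumptions 1 and 2. The following are equivalent.*

1. *Some general algorithm settles with probability one for every $u\in\mathcal U$.*
2. *$\mathcal A^*(u)$ is auditable for every $u\in\mathcal U$.*
3. *The algorithm of Section 2.2 with $\nu=N$ settles with probability one for every $u\in\mathcal U$.*

Call a network *settleable* if statement 1 holds for it.

**Theorem 3.** *Let Assumption 1 hold.*

1. *Suppose that $\mathcal G_c$ and $\mathcal G_I$ do not depend on $a$, and that $\mathcal G_I$ is weakly connected. The network is settleable if and only if $\mathcal G_c\cup\mathcal G_I$ is strongly connected and $\mathcal G_c$ has a collector. In that case $\nu=1$ suffices.*
2. *In the same setting, suppose that $\mathcal G_c$ is not a disjoint union of two strongly connected graphs. Then both conditions are necessary even for the weaker goal that, for every $u\in\mathcal U$, almost surely $a_t\in\mathcal A^*$ for all large $t$.*
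3. *Suppose instead that every $\mathcal G_I(a)$ is complete, with $\mathcal G_c(\cdot)$ arbitrary. The network is settleable if and only if $\mathcal G_c(a)$ has a collector for all but at most one $a$.*

Call an algorithm *anonymous* if all agents run one rule in the model of Section 2.1, with independent randomness, given only their own actions and allowed moves, and possibly $N$. The last result explains why Theorem 1 has two variants, and shows that exponential decay cannot be improved.

**Proposition 4.**

1. *Suppose an anonymous algorithm is not told $N$ and achieves $\mathbb P[a_t\in\mathcal A^*]\to1$ whenever every $\mathcal G_c(a)\cup\mathcal G_I(a)$ is strongly connected. Then it settles with probability zero on every system.*
2. *There is a two-agent system, with complete communication and a unique minimizer, on which every anonymous algorithm has $\mathbb P[a_t\notin\mathcal A^*]\ge4^{-(t+1)}$.*

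## 3 Floods and Audits

Let $k_0$ be the least power of two with $k_0\ge C_0B^2$, where $C_0$ is a sufficiently large absolute constant. Note that $N\le\log|\mathcal A|$.

### 3.1 Floods

**Lemma 3.1.** *In an epoch of size $k$, a flood has the following properties.*

1. *If no flag is up initially, nobody moves and no flag is raised.*
2. *If all agents are still at $a$ and $k\ge N$, agent $r$ ends with its flag up exactly when some agent of $R_r(a)$ started with its flag up.*
3. *Let Assumption 2 hold and $k\ge|\mathcal A|$. If all agents are mobile and some flag is up initially, then all flags end up, except with conditional probability at most $Ne^{-\lfloor k/N\rfloor/|\mathcal A|}$.*

*Proof.* In the first case no payoff changes and no 0 is sent. In the second case no payoff changes, and flags spread along one edge of $\mathcal G_c(a)$ per step.

For the third, let $J$ be the flagged set at the start of a block and $a$ the joint action just before it. Suppose $J$ is proper. The last joint action of the block is uniform on $F=\{x:x_{-J}=a_{-J}\}$. Assumption 2 gives $x\in F$ and an edge $(j,i)$ leaving $J$.

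If this is an edge of $\mathcal G_c(x)$, ending the block at $x$ flags $i$. Otherwise $u_i$ is nonconstant on $F$, so $u_i(x')\ne u_i(a)$ for some $x'\in F$. Ending at $x'$ then flags $i$, because its payoff changes during the block.

Each block therefore adds an agent with conditional probability at least $1/|\mathcal A|$, until all are flagged. Take $N$ consecutive groups of $\lfloor k/N\rfloor$ blocks. If the flood fails, some group starts with $J$ proper and adds nobody. A union bound finishes the proof. ∎

By part 1, a tag can be heard, or a word received under it, only if some participant uses it. If the senders' tags are distinct, every received word is exactly the word sent under that tag. In particular, counts are nondecreasing and never exceed $N$.

### 3.2 Audits

**Lemma 3.2.** *Let $S$ be given by (3), computed from the true rounded payoffs with $n_i=N$. Then $S\supseteq\mathcal A^*$, with equality if $k\ge k_0$.*

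*Proof.* We have $0\le W_u-\widehat W<N2^{-k}$. If $b\in\mathcal A^*$, then $\widehat W(b)\le W^*<\min\widehat W+N2^{-k}$. If $b\in S$, then $W_u(b)<W^*+2N2^{-k}$. Finally, $2N2^{-k}<\Delta$ for $k\ge k_0$. ∎

**Lemma 3.3.** *Let $k\ge k_0$ and $S\supsetneq\mathcal A^*$. Apply test (2) to true rounded tables $w_j=[u_j]_k$.*

1. *The test fails if it uses the tables of all agents.*
2. *If $S$ is auditable at $a$, there is an agent $r$ such that the test fails on the tables of $R_r(a)$.*

*Proof.* Choose $b\in S\setminus\mathcal A^*$ and $b'\in\mathcal A^*$, so that $W_u(b)-W_u(b')\ge\Delta$. A solution of (2) is within $2^{-k}$ of $u$ in every tested coordinate. In part 1 this would give $\Delta\le2N2^{-k}$, which is false.

For part 2, regard $(v,v^1,\dots,v^N)$ as a vector of $d=(N+1)N|\mathcal A|$ real unknowns. The conditions $v\in V$, $v^r\in L_S$ and $v^r_i=v_i$ for $i\in R_r(a)$ form a homogeneous linear system with coefficients in $\{0,\pm1\}$.

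By auditability, the linear form $f=W_v(b)-W_v(b')$ vanishes on its solutions. Hence $f$ is a combination of at most $d$ linearly independent rows of the system. The entries of $f$ also lie in $\{0,\pm1\}$. Cramer's rule, applied to a nonsingular square submatrix of these rows, bounds the absolute value of each coefficient of the combination by $d!$.

Suppose the test passes for every $r$, with solution $v^r$. At $(u,v^1,\dots,v^N)$, every row has absolute value at most $2^{-k}$. Thus
$$\Delta\le d\cdot d!\cdot2^{-k}.$$
Since $\log(d\cdot d!)=O(|\mathcal A|^2)$ and $\log(1/\Delta)\le B$, this is false for $k\ge k_0$. ∎

## 4 Analysis of the Algorithm and Its Limits

### 4.1 Coherent and Correct States

Assumptions 1 and 2 are in force in Sections 4.1 and 4.2. States are observed between epochs. A state is *coherent* if all agents are content and all counts equal $N$.

**Lemma 4.1.** *If all agents are content and some count equals $N$, the state is coherent. In a coherent state, all agents hold the same plan, adopted in the same epoch and under distinct tags. This plan has the true $V$ and $R_r(\cdot)$, its set $S$ contains $\mathcal A^*$, and the joint action is its target.*

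*Proof.* A count does not change while its owner holds a plan. So a content agent with count $N$ adopted its plan after receiving reports under $N$ distinct tags. Every agent therefore sent a report at that time, under its own distinct tag, and the reports were received correctly. All carried count $N$, so all counts are now $N$.

In a coherent state, consider the latest epoch in which one of the present plans was adopted. All agents sent reports in that epoch, so all were then discontent. Hence all present plans were adopted in that epoch, from the same $N$ reports.

The samples in these reports cover $\mathcal A$, so the payoff equalities give the true $V$. Distinct tags force $k\ge N$, so Lemma 3.1(2) gives the true $R_r(\cdot)$. Lemma 3.2 gives $S\supseteq\mathcal A^*$.

Finally, an agent can move or adopt a plan only in an epoch with $k\ge|\mathcal A_i|$; for adoption this follows from the covering condition. In such an epoch Step 8 is long enough to reach the target. ∎

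A coherent state is *correct* if $S=\mathcal A^*$.

**Lemma 4.2.**

1. *A correct state remains correct, with the same plan. In an epoch that starts in a correct state and has no call, nobody moves.*
2. *In a coherent state that is not correct, all stored tags and all levels are less than $k_0$.*

*Proof.* In a correct state no count can increase. The tables received in Step 3 are true, and $v=u\in L_S$ satisfies (2). Hence nobody starts the flood of Step 4, and nobody becomes discontent. Without a call, all agents are still in Steps 2 and 3, and the floods of Steps 1 and 4 cause no movement.

For part 2, Lemma 3.2 shows that the plan was adopted in an epoch of size less than $k_0$, which bounds the tags. All agents have held the plan since then, so all later audits used true tables. By Lemma 3.3(1), no level was raised to $k_0$ or more. ∎

For $k\ge k_0$, reports and tables of the true system have $O(k^2)$ bits and fit into words. Call an epoch of such a size *regular* if none of the following occurs:

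- A flood with all agents mobile and some flag initially up ends with a flag down.
- Two agents draw the same tag in Step 2, or two do so in Step 5.
- All agents are discontent in Step 6 and the samples miss a joint action.

An epoch contains at most $9k^4$ floods. Conditionally on the past and on which agents call, the probability that it is not regular is at most
$$9k^4Ne^{-\lfloor k/N\rfloor/|\mathcal A|}+\frac{N^2}{k}+|\mathcal A|e^{-k/|\mathcal A|}\le\frac12.\tag{4}$$
The inequality holds for large $C_0$, because $|\mathcal A|\le\sqrt k$, $N|\mathcal A|\le2k^{3/4}$ and $N^2/k\le1/C_0$.

**Lemma 4.3.** *Suppose a regular epoch of size $k\ge k_0$ starts, at joint action $a$, in a state that is not correct. It ends in a correct state in each of these cases:*

- *(a) some agent is initially discontent;*
- *(b) some agent calls;*
- *(c) the state is coherent and the plan is firm;*
- *(d) the state is not coherent and $\mathcal G_c(a)$ has a collector.*

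*Proof.* We first show that some agent is discontent at the start of Step 4. This is immediate in case (a), so assume that all agents start content.

In case (b), all agents are mobile in Steps 2 and 3, and each hears $N$ tags in Step 2. Any agent with count below $N$ becomes discontent. If there is none, the state is coherent and $S\supsetneq\mathcal A^*$. By Lemma 4.2(2), every agent can send its table. All tables are received, and the test fails by Lemma 3.3(1).

In case (c), nobody calls, so all agents remain still at the target $a$, where $S$ is auditable. Every agent can again send its table, and each $r$ receives the tables of $R_r(a)$. Some test fails by Lemma 3.3(2).

In case (d), we may assume that nobody calls. By Lemma 4.1 all counts are below $N$. The collector hears $N$ tags in Step 2 and becomes discontent.

By regularity, Step 4 now makes everybody discontent. Step 5 gives distinct tags and sets all counts to $N$. Step 6 covers $\mathcal A$, and Step 7 delivers every report to every agent. All agents adopt a plan, and $S=\mathcal A^*$ by Lemma 3.2. ∎

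### 4.2 Proof of Theorem 1

Consider an epoch of size at least $k_0$ that starts in a state that is not correct. Let $p$ be the conditional probability that it ends in a correct state. By (4) and Lemma 4.3, $p\ge1/2$ in cases (a), (c) and (d). Also $p\ge1/(2\ell_i)$ if agent $i$ holds a provisional plan.

*Part 1.* If $\nu=N$, all counts always equal $N$. The state then falls under (a) or (c), or is coherent with a provisional plan and levels below $k_0$. If instead every $\mathcal G_c(a)$ has a collector, every coherent state has a firm plan, so (c) or (d) applies. Under either hypothesis, $p\ge1/(2k_0)$.

Under either hypothesis $\mathcal A^*$ is auditable, so the plan of a correct state is firm. By Lemma 4.2, the run has settled once the state is correct.

An epoch of size $k$ lasts
$$4k^6+k^4+2k^3+3k^2+k\le11k^6$$
steps. At most $m/k^7$ of the first $m$ epochs have size $k$. These $m$ epochs therefore last at most $11m\sum_{j\ge0}2^{-j}=22m$ steps. Every $k_0^7$-th epoch has size at least $k_0$. Hence
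$$\mathbb P[T>t]\le\Big(1-\frac1{2k_0}\Big)^{\lfloor t/(22k_0^7)\rfloor}\le2\exp\Big(-\frac{t}{44k_0^8}\Big).$$
Since $k_0\le2C_0B^2$, part 1 follows.

*Part 2.* For $\nu=N$, the bound $p\ge1/(2k_0)$ did not use auditability of $\mathcal A^*$. In the cautious variant, either (a) holds or all agents have provisional plans. Levels in epoch $m$ are at most $m$, so $p\ge1/(2m)$. The sum of these bounds over the multiples of $k_0^7$ diverges. In both cases a correct state is reached almost surely.

Suppose its plan is provisional. Let $K\ge k_0$ be a power of two that is at least as large as all stored tags. Each later epoch $m$ divisible by $K^7$ has a call and is regular with conditional probability at least $1/(2m)$. When this happens, every agent receives all tables and all levels become at least $K$. Thus all levels tend to infinity almost surely.

By Lemma 4.2(1), for $t$ in epoch $m$,
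$$\mathbb P[a_t\notin\mathcal A^*]\le\mathbb P[\text{not correct}]+\mathbb E\Big[\mathbb 1\{\text{correct and provisional}\}\sum_i\frac1{\ell_i}\Big],$$
where the state is taken at the start of the epoch. Both terms tend to zero, the second by bounded convergence. ∎

### 4.3 Proof of Theorem 2

Theorem 1 shows that statement 2 implies statement 3, which implies statement 1. It remains to show that 1 implies 2.

Suppose a general algorithm settles almost surely for every payoff in $\mathcal U$, but $S=\mathcal A^*(u^0)$ is not auditable for some $u^0\in\mathcal U$. Choose $\eta>0$ so that the ball of radius $2\eta$ about $u^0$ in $V$ lies in $\mathcal U$, and $\mathcal A^*(u)\subseteq S$ throughout this ball. Let $O$ be the open ball of radius $\eta$ about $u^0$ in $L_S$. Let $\lambda$ be Lebesgue measure on $L_S$.

*Fixing a transcript.* A transcript through time $t_0$ lists all actions and messages up to that time. There are countably many finite transcripts. Hence there are $t_0$, a transcript $\tau$ and $a\in S$ such that
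$$E=\{(u,\omega):\ u\in O,\ \text{the run has transcript }\tau\text{ through }t_0\text{ and plays }a\text{ thereafter}\}$$
has positive $\lambda\otimes\mathbb P$ measure.

*Choosing a perturbation.* Since $S$ is not auditable at $a$, there are $v\in V\setminus L_S$ and $v^1,\dots,v^N\in L_S$ satisfying (1). After changing all their signs if necessary, $W_v(b)<W_v(a)$ for some $b\in S$.

Translation is continuous in $L^1(\lambda)$. By dominated convergence in $\omega$, for each $r$,
$$\iint\big|\mathbb 1_E(u+\delta v^r,\omega)-\mathbb 1_E(u,\omega)\big|\,d\lambda(u)\,d\mathbb P(\omega)\to0\quad\text{as }\delta\to0.$$
So for some $\delta>0$ with $\delta\|v\|<\eta$, a positive-measure set of pairs $(u,\omega)\in E$ satisfies
$$(u+\delta v^r,\omega)\in E\quad\text{for all }r.\tag{5}$$
By Fubini's theorem, fix $u\in O$ for which (5) holds with positive probability. Put $u'=u+\delta v\in\mathcal U$. Then $W_{u'}(b)<W_{u'}(a)$, so $a\notin\mathcal A^*(u')$.

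*Combining the runs.* Fix $\omega$ satisfying (5), and call the run under $u+\delta v^r$ *run $r$*. These $N$ runs have the same joint actions. We show by induction on time that the run under $u'$ also has these joint actions, and that in it each $i\in R_r(a)$ makes the same observations as in run $r$, for every $r$.

Assume this before time $t$. Each agent $r$ then acts at time $t$ as in run $r$, which gives the common joint action. For $i\in R_r(a)$ we have $u'_i=u_i+\delta v^r_i$. So $i$ measures the same payoff and sends the same messages as in run $r$.

If $t\le t_0$, taking $i=r$ shows that all messages are those of $\tau$, so the received messages agree with those of every run $r$. If $t>t_0$, the communication graph is $\mathcal G_c(a)$. All in-neighbors of $i\in R_r(a)$ then lie in $R_r(a)$, so the received messages again agree. This completes the induction.

Under $u'$, the algorithm therefore stays forever at the suboptimal action $a$ with positive probability. This is a contradiction. ∎

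### 4.4 Proof of Theorem 3

**Lemma 4.4.** *Let $S=\{a,b\}$. Suppose that for each $i$ there is $z^i\in V$, zero outside component $i$, with $z^i_i(a)\ne z^i_i(b)$. If $\mathcal G_c(x)$ has no collector, then $S$ is not auditable at $x$.*

*Proof.* Take $v=z^1\notin L_S$. For each $r$, choose $i\notin R_r(x)$. Adding a suitable multiple of $z^i$ to $v$ gives an element $v^r\in L_S$ that agrees with $v$ on $R_r(x)$. ∎

*Part 1.* Sufficiency follows from Theorem 1. For necessity, define
$$u^\circ_i(x)=1+\mathbb 1\{x_i\ge2\}+\sum_{j:(j,i)\in\mathcal G_I}|x_j-x_i|.$$
This tuple lies in $\mathcal U$. By weak connectivity, its welfare is $N$ at $\mathbf 0$ and $\mathbf 1$, and at least $N+1$ elsewhere. Lemma 4.4 applies to $\{\mathbf 0,\mathbf 1\}$ with $z^i_i(x)=x_i$. The proof of necessity in Section 4.3 did not use Assumption 2, so a collector is necessary.

Given agents $i,j$ and $s,s'\in(0,1)$, form $u^{s,s'}\in\mathcal U$ by adding $s\mathbb 1\{x_i=1\}$ to $u^\circ_i$ and $s'\mathbb 1\{x_j=0\}$ to $u^\circ_j$. Its optimal set is $\{\mathbf 1\}$ if $s<s'$, is $\{\mathbf 0\}$ if $s>s'$, and is $\{\mathbf 0,\mathbf 1\}$ if $s=s'$.

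If $\mathcal G_c\cup\mathcal G_I$ is not strongly connected, some nonempty proper set $J$ has no incoming edge. Take $i=j\notin J$ and $s\ne s'$. For each seed, the agents of $J$ behave identically under $u^{s,s'}$ and $u^{s',s}$. Their actions cannot be eventually optimal in both runs. Thus strong connectivity is necessary, even for the weaker goal of part 2.

*Part 2.* Suppose $\mathcal G_c$ has no collector. It then has two distinct strong components with no outgoing edges. Choose $i$ in one and $j$ in the other. By hypothesis, some agent $l$ lies outside both. No set $R_r$ contains both $i$ and $j$, and $R_l$ contains neither. Given the seed and the earlier joint actions, the next action of an agent $r$ depends only on the payoff functions of the agents in $R_r$.

Suppose the weaker goal is achieved. For each $s$, there is a finite action sequence $h$ for which the following event $E_s$ has positive probability: the run under $u^{s,s}$ begins with $h$ and then stays in $\{\mathbf 0,\mathbf 1\}$. Uncountably many $s$ share the same $h$. Two of them, $s\ne s'$, must satisfy $\mathbb P[E_s\cap E_{s'}]>0$.

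On this event, the runs under $u^{s,s}$, $u^{s',s'}$, $u^{s,s'}$ and $u^{s',s}$ have the same joint actions. Indeed, suppose they agree before time $t$. The first two agree at time $t$, either because both follow $h$, or because both lie in $\{\mathbf 0,\mathbf 1\}$ and agent $l$ acts identically in them. In each of the last two runs, every agent acts as it does in one of the first two.

The last two payoffs have different unique minimizers, which is a contradiction.

*Part 3.* Assumption 2 holds, and $V$ contains all real tuples. If at most one $\mathcal G_c(a)$ lacks a collector, every nonempty $S$ is a singleton or contains a joint action with a collector. So every $S$ is auditable, and Theorem 2 applies.

Conversely, suppose $\mathcal G_c(a)$ and $\mathcal G_c(b)$ lack collectors, with $a\ne b$. Choose injective functions $u_i$ with values in $(1,2)$ at $a$ and $b$, with $W_u(a)=W_u(b)$, and with values above 2 elsewhere. This is possible since $N\ge2$. Then $u\in\mathcal U$ and $\mathcal A^*(u)=\{a,b\}$. By Lemma 4.4 and Theorem 2, the network is not settleable. ∎

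### 4.5 Proof of Proposition 4

*Part 1.* Suppose the algorithm settles with positive probability on some system. There are countably many eventually constant action sequences, so one of them, $h$, has probability $p>0$.

Form a system from two copies of the agents, each copy with its own communication graph. At a joint action $(x,x)$, give both copies of agent $i$ the payoff $u_i(x)$. At the joint actions $(x,y)$ with $x\ne y$, use distinct positive payoffs smaller than all the original ones. Every line contains at most one diagonal point, so all interaction graphs are complete. No diagonal point is optimal.

With probability $p^2$, the seeds of each copy would produce $h$ in the original system. By induction on $t$, the new system then plays $(h_t,h_t)$ forever. Thus $\mathbb P[a_t\in\mathcal A^*]\le1-p^2$ for all $t$, a contradiction.

*Part 2.* Let $\mathcal A_1=\mathcal A_2=\{0,1\}$. Give both agents payoff 1 at $(0,1)$, payoff 2 at $(1,0)$ and payoff 3 on the diagonal.

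An agent's seed determines the actions and bits it would produce at times $0,\dots,t$ if it always measured 3 and received its own bit. The two resulting sequences are independent and identically distributed on a set of size $4^{t+1}$. They coincide with probability at least $4^{-(t+1)}$. When they do, the actual run stays on the diagonal through time $t$. ∎

## 5 Examples and Conclusions

**A row of turbines.** Let $\mathcal G_I$ be the path $1\to2\to\dots\to N$, with $N\ge3$. The single link $N\to1$ satisfies the connectivity hypothesis of [1]. With this link, Theorem 1 gives convergence in probability. It also gives settling when $N$ is known and the minimizer is unique. By Theorem 3, settling for all payoffs with a fixed communication graph requires at least $N-1$ links. The reversed path attains this number, and the agents then need not know $N$.

**Settling without a collector.** Let $\mathcal G_I$ consist of $1\leftrightarrow2$ and $3\leftrightarrow4$. Let $\mathcal G_c$ have the edges $1\to2$, $1\to4$, $3\to2$ and $3\to4$. The union is strongly connected, but there is no collector. Every optimal set is a product $S'\times S''$. The function $W_v$ is constant on it exactly when $v_1+v_2$ is constant on $S'$ and $v_3+v_4$ is constant on $S''$. Agent 2 can check the first condition and agent 4 the second, so the network is settleable.

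**The parameter $\beta_2$ in [1].** In the algorithm of [1], a discontent agent becomes content with probability $\epsilon^{u_i}$. A content agent experiments with probability $\epsilon^c$. If its action or payoff changes, it remains content with probability $\epsilon^{\beta_2}$. Theorem 1 of [1] is stated for all $\beta_2>0$, but it fails in the following example. None of the results above relies on that theorem.

Take two agents, no communication, $c>2$, $\beta_2=1/2$ and the payoffs below. The interaction graphs are complete, and the unique minimizer is $(1,1)$.

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $(3,\ 0.1)$ | $(0.1,\ 3)$ |
| $a_1=1$ | $(4,\ 4)$ | $(1,\ 1)$ |

The recurrence classes are the all-discontent class $D$ and the four all-content states. Their resistances, meaning least total exponents of $\epsilon$ along paths, satisfy the following.

- From a content state, reaching $D$ has resistance $c$. Reaching another content state has resistance greater than $c$, since the experimenter must remain or become content.
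- From $D$, reaching a content state has resistance at least $0.7$. Each agent pays at least $0.1$ to become content. Either $\beta_2$ is also paid, or the total is at least the welfare of the final state.
- The value $0.7$ is attained for $(0,0)$. Agent 1 becomes content at $(0,1)$, then tolerates the move to $(0,0)$, where agent 2 becomes content.
- From $D$, reaching the content state $(1,1)$ has resistance at least 1. Agent 1 must either become content while playing 1 or experiment.

The content state $(0,0)$ therefore has stochastic potential $3c+0.7$, and those of $(1,1)$ and $D$ are strictly larger. By Young's theorem [15], the limiting stationary distribution is supported on the classes of least stochastic potential. By [1, Theorem 5], the annealed chain converges to that distribution when $\epsilon_t\downarrow0$ and $\sum_t\epsilon_t^c=\infty$; here $c$ is the co-radius of $D$. Hence $\mathbb P[a_t\in\mathcal A^*]\to0$. The step that fails is equation (12) of [1], which overlooks agents becoming content at different joint actions.

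In summary, under Assumption 2 interaction edges can replace communication links in the search for a minimizer. Once the agents stop moving, only the links carry information, and Theorem 2 says exactly which links are then needed. The exponent in Theorem 1 has not been optimized. Open questions include the least memory needed for settling, and the exact criterion, on general networks, for eventually remaining in $\mathcal A^*$ without stopping.
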